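# Nearly Gaussian Marginals: A Barrier for Efficient List Decoding and Mixture Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that efficient algorithms for list-decodable mean estimation and mixture learning cannot improve on their bounded-covariance guarantees, even when every one-dimensional marginal of the clean data is arbitrarily close to Gaussian. Under the randomized Exponential Time Hypothesis, list decoding with an $\alpha$ fraction of inliers requires error $\Omega(\alpha^{-1/2})$, and learning a uniform mixture of $k$ components requires separation $\Omega(\sqrt k)$. Both bounds are tight. Without a time limit, the means can be located to within $O(\sqrt{\log(1/\alpha)})$ and $O(\sqrt{\log k})$. The bounds follow from a general theorem on non-Gaussian component analysis: inside nearly Gaussian noise, matching two moments is enough to hide any distribution. The main tool is an inverse theorem for the uncertainty principle over finite fields.

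## 1 Introduction

If a high-dimensional distribution looks Gaussian along every line, can an efficient algorithm take advantage of this? Statistically, the one-dimensional marginals are often all that matters. Their tails control how well a mean can be located among outliers, and how far apart clusters need to be. The known efficient algorithms ask for more, and we prove that they have to.

A game makes the question concrete. A hider picks a distribution $P$ on $\mathbb R^d$ and dilutes it to $\alpha P+(1-\alpha)P'$, where $P'$ is arbitrary and $\alpha$ is small. A seeker sees samples and must list a few points, one of which is near the mean of $P$. This is *list-decodable mean estimation*. In a second version there are no outliers. The hider mixes $k$ distributions with equal weights, and the seeker must find their means or cluster the samples.

For covariance at most $I$, an efficient seeker achieves error $O(\alpha^{-1/2})$ in the first game [CSV17, DKK+21] and handles separation $O(\sqrt k)$ in the second [DKLP25]. The exponent $1/2$ can be replaced by any positive constant for Gaussians [DKS18], for distributions whose moment bounds have sum-of-squares proofs [HL18, KSS18], and for all sub-Gaussian distributions [DHPT25]. Whether such assumptions can be relaxed to the statistically natural ones is a central question in the area [HL19, HT26]. We study it under the following condition.

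**Definition 1.** Two distributions on $\mathbb R^d$ are *$\eta$-close along lines* if, for every unit vector $v$, their marginals in direction $v$ are within Wasserstein distance $W_2\le\eta$. That is, the marginals can be coupled with mean squared difference at most $\eta^2$.

Suppose $P$ is $\eta$-close along lines to a Gaussian of covariance at most $I$. Deleting an event of probability at most $\epsilon\le1/2$ then moves its mean by at most $\sigma(\epsilon)=O(\epsilon\sqrt{\log(1/\epsilon)}+\eta\sqrt\epsilon)$. Steinhardt, Charikar and Valiant [SCV18] call this *resilience*, and give an exponential-time list decoder with error $O(\sigma(\alpha/4)/\alpha)$. For $\eta\le\sqrt\alpha$ this is $O(\sqrt{\log(1/\alpha)})$. Taking $\alpha=1/k$ locates every mean of a mixture to within $O(\sqrt{\log k})$. We show that this improvement is unavailable in polynomial time, however small the constant $\eta$ is.

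Our only assumption is the *randomized Exponential Time Hypothesis* (rETH): for some $c>0$, no bounded-error algorithm solves 3SAT on $\nu$ variables in time $2^{c\nu}$.

### 1.1 Hardness of Finding a Hidden Subspace

Both lower bounds come from one statement about non-Gaussian component analysis.

**Theorem 2.** *Fix $\eta>0$ and a finite mixture $A=\sum_jw_jN(m_j,S_j)$ on $\mathbb R^r$ with algebraic parameters, mean $0$ and covariance $I$. The $S_j$ may be singular. For a linear isometry $U:\mathbb R^r\to\mathbb R^d$, let*
$$G_j=N(Um_j,\;I-UU^\top+US_jU^\top).$$
*Consider the following task. We receive samples from $\sum_jw_jP_j$, where $U$ is unknown and each $P_j$ is $\eta$-close to $G_j$ along lines. With probability $2/3$, we must output a list of unit vectors containing some $v$ with $\|U^\top v\|\ge\eta$. Under rETH, this cannot be done in time $d^{\,o((\log\log d)^{1/4})}$, and in particular not in polynomial time.*

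Point masses are allowed, so by approximation the theorem covers every isotropic hidden distribution. The moment condition cannot be dropped. If $A$ has a different mean or covariance and $\eta$ is small, then the mean of the data or an extreme eigenvector of their covariance correlates with $U$.

**Applications.** We state two consequences here and prove them in Section 5. Both concern algorithms that succeed with probability $2/3$.

**List decoding.** The first holds even when the inliers are close to a Gaussian of known covariance.

**Corollary 3.** *Fix a rational $\alpha\in(0,1)$, $\eta>0$ and $c\in(0,1)$. Suppose we receive samples from $\alpha P+(1-\alpha)P'$, where $P$ is $\eta$-close along lines to some $N(\mu,I)$. Under rETH, no polynomial-time algorithm outputs a list, of any size, containing a point within $c(1-\alpha)/\sqrt\alpha$ of $\mu$.*

This separates list decoding from estimation with a small fraction of outliers. In the latter problem, efficient estimators tolerate perturbations of $N(\mu,I)$ along lines at the optimal rate [PP25].

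**Mixtures.** The second involves no outliers.

**Corollary 4.** *Fix $k\ge2$ and $\eta>0$. Suppose we receive samples from $\frac1k\sum_jP_j$, where $P_j$ is $\eta$-close along lines to $N(\mu_j,\Sigma)$, with $\frac12I\preceq\Sigma\preceq I$ and $\|\mu_i-\mu_j\|\ge\sqrt k$ for $i\ne j$. Under rETH, no polynomial-time algorithm outputs a list containing a point within $\sqrt k/3$ of even one $\mu_j$. If $k$ exceeds an absolute constant, none outputs a circuit that assigns fresh samples to their components, up to renaming, with accuracy $2/3$.*

### 1.2 Spread Subspaces and Isotropic Subspaces

Theorem 2 rests on the construction of a real subspace with a single concentrated direction. Call $\mathcal L\subseteq\mathbb R^\Omega$ *$(s,\delta)$-spread* if $\|f_S\|\le\delta\|f\|$ for every $f\in\mathcal L$ and every $S\subseteq\Omega$ with $|S|\le s$. Here $f_S$ is the restriction of $f$ to $S$.

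The construction starts from an algebraic problem. A *system* consists of an integer $\kappa$ and at most 88 bilinear or trilinear forms on $\mathbb F_3^n$. For a finite field $\mathbb F\supseteq\mathbb F_3$, a subspace of $\mathbb F^n$ is *isotropic* if each form vanishes whenever all its arguments lie in the subspace. We consider two kinds of system, defined by what happens over every such field.

- **YES:** there is exactly one isotropic subspace $H$ of dimension $\kappa$, and none larger.
- **NO:** every isotropic subspace has dimension less than $\kappa$.

**Theorem 5.** *For every $\delta\in(0,1)$ there are an integer $m$ and a field $\mathbb F\supseteq\mathbb F_3$ of size $Q\ge1/\delta$ with the following property. Given a system, put $\Omega=(\mathbb F^n)^{2m+1}$ and $J=Q^{(m+1)n-\kappa}$. In time $2^{O(n)}$ one can compute the orthogonal projector onto a subspace $\mathcal L\subseteq\mathbb R^\Omega$ such that:*

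- *In the NO case, $\mathcal L$ is $(J/\delta,\delta)$-spread.*
- *In the YES case, $\mathcal L$ contains $u=\mathbf 1_E/\sqrt J$ for a linear subspace $E\subseteq\Omega$ of size $J$, and $\mathcal L\cap u^\perp$ is $(J/\delta,\delta)$-spread.*

Since $|\Omega|$ is exponential in $n$, we need the algebraic problem to require more than exponential time.

**Proposition 6.** *Under rETH, YES and NO systems cannot be distinguished in time $2^{o(n\log^{1/4}n)}$.*

### 1.3 Summary, Main Ideas, and Outline

Our results determine, up to constants, the efficient error rate and separation threshold for data with nearly Gaussian marginals. They have two limits. The time bound is only slightly superpolynomial. Also, closeness in $W_2$ does not control moments above the second, so we do not settle the corresponding questions under a bounded fourth moment.

The main idea is to make large isotropic subspaces correspond to sparse vectors. We take functions of $2m+1$ arguments and apply the Fourier transform in $m+1$ of them. This leaves $m$ pairs, each with one ordinary and one transformed argument, and one extra transformed argument. The extra argument rewards large subspaces with sparsity. Other functions can earn that reward too, but they pay for it $m$ times over unless they nearly saturate the uncertainty principle on the pairs. Near-saturation in turn forces an isotropic subspace to exist.

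**Outline.** Section 2 derives Theorem 2 from the two statements above. Section 3 proves Theorem 5, and Section 4 proves Proposition 6. Section 5 gives the applications. Two routine lemmas are proved in the appendices.

### 1.4 Related Work

The closest work is that of Hopkins and Li [HL19], who consider a small fraction of outliers. They show that certifying resilience is hard under the Small-Set Expansion Hypothesis, and that estimation is hard under a nonstandard unique version of it. Hopkins and Tiegel [HT26] give algorithms for both of our problems under moment bounds, losing a power of $d$.

Non-Gaussian component analysis was introduced in [BKS+06]. With exactly Gaussian noise, its known lower bounds require many exactly or approximately matching moments [DKS17, BRST21]. Theorem 2 needs two.

Spread subspaces were studied in [GLR10], and related measures of sparsity are hard to approximate [BBH+12, Bha26]. Our reduction needs in addition a $0/1$ vector whose orthogonal complement is spread.

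The proof draws on the uncertainty principle of Donoho and Stark [DS89] and on the Fourier duality of subspace indicators, as used in [AC12]. The polynomial Freiman–Ruzsa theorem plays a similar role in stabilizer testing [AD25]. Step 2 of Section 3.2 is a quantitative form of the Bergman–Lenstra theorem [BL89]. Appendix A reduces to a variant of Shamir's permuted kernel problem [Sha89], using the grouping and guessing technique of [CFG+17].

## 2 Planting a Distribution: From Subspaces to Samples

**Proof of Theorem 2.** Choose $\delta$ small in terms of $A$ and $\eta$. Given a system, apply Theorem 5 and let $\Pi$ be the projector. Set $d=r|\Omega|=2^{\Theta(n)}$. We view points of $\mathbb R^d$ as functions $\Omega\to\mathbb R^r$, with $\Pi$ acting on each of the $r$ coordinates.

**Sampling.** Draw a uniformly random affine map $\Omega\to\mathbb F^{\log_QJ}$, and let $S$ be its zero set. The events $\omega\in S$ are pairwise independent, each with probability $1/J$. For every $\omega$, independently draw $a_\omega\sim A$ together with its component index $j_\omega$. With $G$ standard Gaussian, output
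$$X=\sqrt J\,\Pi Y+(I-\Pi)G,\qquad Y(\omega)=a_\omega\mathbf 1[\omega\in S].$$
Working with $d$ bits of precision changes the marginals negligibly.

**Closeness along lines.** In the YES case, put $Uc=u\otimes c$. Let $\omega^*$ be the first point of $S\cap E$, or a fixed point of $E$ if the intersection is empty. Set $(j,a)=(j_{\omega^*},a_{\omega^*})$. This pair is independent of $S$, $G$ and $(a_\omega)_{\omega\notin E}$. Let $P_j$ be the law of $X$ given $j$.

Write a unit vector as $v=Uc+f+f'$, where the coordinates of $f$ lie in $\mathcal L\cap u^\perp$ and those of $f'$ lie in $\mathcal L^\perp$. Let $D=E\cup\{\omega:|f(\omega)|^2>\delta/J\}$. Spreadness gives $\|f_D\|^2\le2\delta^2$. We have
$$\langle X,v\rangle=\sum_{S\cap E}\langle c,a_\omega\rangle+\sqrt J\sum_{S\cap D}\langle f(\omega),a_\omega\rangle+\sqrt J\sum_{S\setminus D}\langle f(\omega),a_\omega\rangle+\langle f',G\rangle .$$

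The affine map is bijective on $E$ except with probability $2/Q$, and $\mathbb E|S\cap E|=1$. So the mean squared difference between the first term and $\langle c,a\rangle$ is at most
$$\mathbb E\big||S\cap E|-1\big|=2\Pr[S\cap E=\emptyset]\le4\delta.$$
The second term has second moment $\|f_D\|^2\le 2\delta^2$.

Given $S$, the third term is a sum of independent centered variables whose coefficient vectors have norm at most $\sqrt\delta$. Its conditional variance is $J\sum_{S\setminus D}|f(\omega)|^2$. This quantity has mean $\|f\|^2-\|f_D\|^2$ and, by pairwise independence, variance at most $\delta$.

It follows that the third term is within $o(1)$ of $N(0,\|f\|^2)$ in $W_2$ as $\delta\to0$, uniformly in the system and in $v$. Indeed, along any sequence with $\delta\to0$ and $\|f\|\to s$, Lindeberg's theorem gives weak convergence to $N(0,s^2)$, and the second moments converge too.

The third term is independent of $(j,a)$ and $G$. Hence $\langle X,v\rangle$ can be coupled within $o(1)$ in $L_2$ to $\langle c,a\rangle+\sqrt{1-|c|^2}\,g$, where $g$ is standard normal and independent of $(j,a)$. Given $j$, this is the marginal of $G_j$. Conditioning multiplies the error by at most $w_j^{-1/2}$, so $P_j$ is $\eta$-close to $G_j$ for small $\delta$.

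**Deciding the system.** Run the supposed algorithm, stopping it at its time bound. Accept if some listed $v$ has $\|(\Pi v)_T\|\ge\eta/2$, where $T$ indexes the $J$ values of $\Pi v$ with largest norm. In the YES case we accept with probability $2/3$, because $\|(\Pi v)_E\|\ge\|U^\top v\|$. In the NO case we never accept, provided $\delta<\eta/2$. This contradicts Proposition 6. ∎

## 3 Spreadness from Uncertainty: Proof of Theorem 5

### 3.1 The Construction

Let $V=\mathbb F^n$, $N=|V|$ and $\chi(c)=e^{2\pi i\operatorname{Tr}(c)/3}$. We identify linear functionals on $V$ with vectors through the standard inner product.

Call $M:V^{a+b}\to\mathbb R$ *admissible* if it depends only on the span of its arguments and vanishes unless that span is isotropic. Let $\mathcal L_{a,b}$ consist of the partial Fourier transforms
$$f(x,\xi)=N^{-b/2}\sum_{y\in V^b}M(x,y)\,\chi\Big(\sum_j\langle\xi_j,y_j\rangle\Big),\qquad x\in V^a,\ \xi\in V^b,$$
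of admissible functions. They are real, since $M(x,-y)=M(x,y)$.

We take $\mathcal L=\mathcal L_{m,m+1}$. The indicators of the tuples with a given isotropic span form an orthogonal basis of the admissible functions, so the projector is computable in time $2^{O(n)}$. In the YES case, the transform of $\mathbf 1_{H^{2m+1}}$ is a multiple of $\mathbf 1_E$, where
$$E=H^m\times(H^\perp)^{m+1},\qquad |E|=N^{m+1}/Q^\kappa=J.$$

**Lemma 7.** *Let $f\in\mathcal L_{a,b}$.*

1. *$f$ is invariant under invertible linear recombinations of the $x_i$, and under those of the $\xi_j$. It is also invariant under adding $T(x_i,x_{i'},\cdot)$ or $B(x_i,\cdot)$ to $\xi_j$, for any trilinear form $T$ or bilinear form $B$ of the system.*
2. *Fixing one $x_i$ gives an element of $\mathcal L_{a-1,b}$. Fixing one $\xi_j$ gives an element of $\mathcal L_{a,b-1}$.*
3. *If $a=b=s$ and $\|f\|=1$, then $\|f_S\|^2\le|S|/N^s+1/Q$ for every $S\subseteq V^{2s}$.*

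**Proof.** Recombining the arguments of $M$ preserves their span. Adding $T(x_i,x_{i'},\cdot)$ to $\xi_j$ multiplies a summand by $\chi(T(x_i,x_{i'},y_j))$, which equals $1$ on the support of $M$. The same holds for $B$, proving (1). Fixing an argument of $M$, or summing it against a character, preserves admissibility, proving (2).

For (3), let $U_c$ be the unitary operator on transforms induced by $M(x,y)\mapsto M(x+cy,y)$, where $c\in\mathbb F$. For $c\ne0$, all its entries have modulus $N^{-s}$. The average $\Pi_0$ of the $U_c$ is an orthogonal projector fixing $f$. Thus
$$\|f_S\|^2\le\|\mathbf 1_S\Pi_0\mathbf 1_S\|\le 1/Q+|S|/N^s.\qquad∎$$

We regard a unit vector $f$ as the probability distribution $f^2$, and call $p_i=(x_i,\xi_i)$ a *pair*. By (2), the bound in (3) applies to any $s$ pairs, conditioned on any of the other arguments. We call this the *uncertainty bound*.

### 3.2 An Inverse Theorem

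The uncertainty bound says that a pair needs about $N$ possible values. The next result describes what happens when it needs not many more.

**Proposition 8.** *There is an absolute constant $C\ge1$ such that the following holds for $Q\ge100$ and $K\ge2$. Let $f\in\mathcal L_{3,3}$ be a unit vector, and let $R\subseteq V\times V$ satisfy $|R|\le KN$ and $\Pr[p_1\in R]\ge0.99$. Then there is an isotropic subspace $H'$ such that some coset of $H'\times H'^\perp$ contains at least $N/K^C$ points of $R$.*

We use two known results. Let $\mathsf E(X)$ count the solutions of $a+b=c+d$ in $X$.

**Fact 9** (Balog–Szemerédi–Gowers [TV06], combined with polynomial Freiman–Ruzsa [GGMT24]). *If $X\subseteq\mathbb F_3^t$ is nonempty and $\mathsf E(X)\ge|X|^3/K$ with $K\ge2$, then some coset of a subgroup of size at most $|X|$ contains $|X|/K^{O(1)}$ points of $X$.*

**Fact 10** (Cohen and Moshkovitz [CM21]). *Let $T$ be a trilinear form over a field of size $Q>2$, and let $p=\Pr_{y,z}[T(y,z,\cdot)=0]$. Then $T$ is a sum of at most $8.13\log_Q(1/p)$ terms, each a linear form in one argument times a bilinear form in the other two.*

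**Proof of Proposition 8.** Write $a\gtrsim b$ for $a\ge b/K^{O(1)}$, and say *few* for at most $K^{O(1)}$. All exponents are absolute.

**Step 1: finding a subgroup.** Start with $R'=R$. While $\mathsf E(R')>N^3/(10^8K^5)$, use Fact 9 to remove a piece $R_i$ from $R'$. Each piece has size $\gtrsim N$ and lies in a coset of a subgroup $G_i$ with $|G_i|\le KN$. The process ends after few steps, say $t$.

Call a coset of $G_i$ *rich* if it contains at least $N/(100Kt)$ points of $R$. Let $\Sigma_i$ be the set of $p$ for which $R_i+p$ lies in a rich coset. It is a union of few cosets of $G_i$.

Consider the $(p_1,p_2)\in R^2$ with $p_1+p_2\in R$. By two applications of Cauchy–Schwarz, at most $|R|^{5/4}\mathsf E(R')^{1/4}\le N^2/100$ of them have $p_1\in R'$. At most $|R|\,t\cdot N/(100Kt)\le N^2/100$ have $p_1\in R_i$ and $p_2\notin\Sigma_i$ for some $i$. By the uncertainty bound, these exceptions have total probability at most $0.03$.

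Each of $p_1$, $p_2$ and $p_1+p_2$ lies in $R$ with probability at least $0.99$, by Lemma 7. So with probability at least $0.94$, some $i$ has $p_1\in R_i$ and $p_2\in R\cap\Sigma_i$.

Fix a value of $p_1$ for which this has conditional probability at least $0.9$. Put $G=G_i$ and $R^*=R\cap\Sigma_i$. From now on, probabilities refer to the resulting unit vector of $\mathcal L_{2,2}$, so that $\Pr[p_2\in R^*]\ge0.9$.

**Step 2: making it a product of subspaces.** Let $\tau$ range over the maps $(x,\xi)\mapsto(\lambda x,\lambda'\xi)$ with $\lambda,\lambda'\ne0$. We have $\Pr[p_2\in R^*\cap\tau R^*]\ge0.8$, so $|R^*\cap\tau R^*|\ge N/2$. This set is covered by few cosets of $G\cap\tau G$. Hence $\Delta(G,\tau G)=O(\log K)$, where
$$\Delta(W,G)=\log\frac{|W+G|}{|W\cap G|}=2\log|W+G|-\log|W|-\log|G|.$$

The function $W\mapsto\sum_\tau\Delta(W,\tau G)$ is submodular on subgroups. The sum $W$ of all its minimizers is therefore a minimizer, and it is invariant under every $\tau$. All terms of the function are equal at $W$, so comparison with $G$ gives $\Delta(W,G)=O(\log K)$.

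Invariance under $(x,\xi)\mapsto(x,-\xi)$ splits $W$ as $V_1\times V_2$. Invariance under scalars makes both factors $\mathbb F$-subspaces. Thus $R^*$ is covered by few cosets of $V_1\times V_2$, and $N\gtrsim|V_1||V_2|$.

**Step 3: the factors are nearly dual.** Let $X$ and $Y$ be the two projections of $R^*$, and let $\mathcal F$ be the Fourier transform on $V$. Let $M$ be the admissible function behind our unit vector, with operators acting on its first argument.

Since $M$ is symmetric, $\|\mathbf 1_XM\|^2\ge0.9$ and $\|\mathbf 1_Y\mathcal FM\|^2\ge0.9$. Therefore $\|\mathbf 1_Y\mathcal F\mathbf 1_X\|\ge\sqrt{0.9}-\sqrt{0.1}$. So some cosets $X'$ of $V_1$ and $Y'$ of $V_2$ have $\|\mathbf 1_{Y'}\mathcal F\mathbf 1_{X'}\|\gtrsim1$.

The absolute row sums of $\mathbf 1_{Y'}\mathcal F\mathbf 1_{X'}\mathcal F^*\mathbf 1_{Y'}$ are at most $|V_2\cap V_1^\perp|/|V_1^\perp|$. Hence
$$|V_2\cap V_1^\perp|\gtrsim|V_1^\perp|\gtrsim|V_2|,$$
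and $R^*$ is covered by few cosets of $V_1\times V_1^\perp$.

**Step 4: the forms nearly vanish.** Let $T$ be a trilinear form of the system. With probability at least $0.7$, all of $p_2$, $p_3$ and $(x_2,\xi_2+T(x_2,x_3,\cdot))$ lie in $R^*$. So at least $N^2/2$ values of $(p_2,p_3)$ have this property.

Fix the three cosets by pigeonhole. Each $(x_2,x_3)$ then has at most $|V_1^\perp|^2$ completions. We obtain vectors $a,a'$ such that the functional $T(a+y,a'+z,\cdot)|_{V_1}$ takes a single value for a $\gtrsim1$ fraction of $(y,z)\in V_1^2$.

A level set of an affine map is no larger than the kernel of its linear part. Applying this in $z$ and then in $y$ gives
$$\Pr_{y,z\in V_1}\big[T(y,z,\cdot)|_{V_1}=0\big]\gtrsim1.$$
Intersect the kernels of the linear forms provided by Fact 10. This gives a subspace of $V_1$ of size $\gtrsim|V_1|$ on which $T$ vanishes. For a bilinear form $B$, the same argument with $p_2$ alone shows that $\{y\in V_1:B(y,\cdot)|_{V_1}=0\}$ has size $\gtrsim|V_1|$.

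Let $H'$ be the intersection of these at most 88 subspaces. It is isotropic and $|H'|\gtrsim|V_1|$. Since $V_1^\perp\subseteq H'^\perp$, few cosets of $H'\times H'^\perp$ cover $R^*$. As $|R^*|\ge N/2$, one of them contains $\gtrsim N$ points of $R$. ∎

### 3.3 Ruling Out Heavy Coordinates

In the NO case, read both $E$ and $H\times H^\perp$ as the empty set.

**Lemma 11.** *For every $\beta\in(0,1)$ there is an $m$ such that, for all $Q$ large enough in terms of $\beta$ and every unit $f\in\mathcal L_{m,m+1}$,*
$$\Pr\big[\omega\notin E\text{ and }f(\omega)^2\ge\beta/J\big]\le\beta.$$

**Proof.** Call this event $\mathcal B$, and suppose it has probability greater than $\beta$. Write $\omega=(\xi_0,p_1,\dots,p_m)$, and let $c_i=(\xi_0,p_1,\dots,p_{i-1})$ be the prefix before $p_i$. Define
$$h(\xi)=\frac N{Q^\kappa}\Pr[\xi_0=\xi],\qquad D_i=\frac1{N\Pr[p_i\mid c_i]}.$$
By the chain rule, $f(\omega)^2=h(\xi_0)/(J\prod_iD_i)$. So $\prod_iD_i\le h(\xi_0)/\beta$ on $\mathcal B$.

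Put $\Lambda=10m(m+1)/\beta$ and take $Q\ge\Lambda$. Let $\mathcal B'$ be the part of $\mathcal B$ on which, for all $1\le i\le m$,
$$\text{(a) } h(\xi_i)\ge h(\xi_0),\qquad\text{(b) } p_i\notin H\times H^\perp,\qquad\text{(c) } D_i\ge1/\Lambda.$$
We bound its probability as follows.

- By symmetry among the $\xi$'s, (a) holds on at least a $1/(m+1)$ fraction of $\mathcal B$.
- Random invertible recombinations of the $x$'s and the $\xi$'s preserve $\mathcal B$. For $\omega\notin E$, they put a given pair in $H\times H^\perp$ with probability at most $1/Q$. So (b) removes probability at most $m/Q$.
- Given $c_i$, fewer than $N/\Lambda$ values of $p_i$ violate (c). By the uncertainty bound, (c) removes probability at most $m(1/\Lambda+1/Q)$.

Hence $\Pr[\mathcal B']\ge\beta/(2m+2)$.

Let $g=\Lambda^mh(\xi_0)/\beta$ and $K=2g^{400/m}$. Both depend only on $\xi_0$. For a prefix $c$ with $g\ge1$, define
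$$R_c=\Big\{p=(x,\xi):\ \Pr[p\mid c]\ge\frac1{KN},\ \ h(\xi)\ge h(\xi_0),\ \ p\notin H\times H^\perp\Big\}.$$
If $g<1$, let $R_c$ be empty. On $\mathcal B'$, the numbers $\Lambda D_i$ are at least $1$ and have product at most $g$. So at most $m/400$ indices have $p_i\notin R_{c_i}$.

Suppose every prefix with $i\le m-2$ had $\Pr[p_i\notin R_{c_i}\mid c_i]>0.01$. The number of failing indices would then dominate a binomial variable with parameters $m-2$ and $0.01$. This would give $\Pr[\mathcal B']\le e^{-\Omega(m)}$, which is false for large $m$. We fix such an $m\ge800C$.

Some prefix $c$ with $i\le m-2$ therefore has $\Pr[p_i\in R_c\mid c]\ge0.99$. Fix it, and fix the pairs after $p_{i+2}$ so that the inequality persists. Since $|R_c|\le KN$, Proposition 8 gives an isotropic $H'$ and a coset of $H'\times H'^\perp$ containing at least $N/K^C$ points of $R_c$.

The second coordinate takes at most $N/(Q^\kappa h(\xi_0))$ values on $R_c$, and the coset has at most $|H'|$ points over each. Also $K^C\le2^C\sqrt g$. With $C_1=2^C\Lambda^m/\beta$, we get
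$$|H'|\ \ge\ \frac{Q^\kappa h(\xi_0)}{K^C}\ \ge\ \frac{Q^\kappa\sqrt g}{C_1}.$$
Take $Q>1+(2^CC_1)^2$. Since $g\ge1$, this forces $\dim H'\ge\kappa$, a contradiction in the NO case.

In the YES case it forces $H'=H$ and $\sqrt g\le C_1$. The coset is not $H\times H^\perp$, which $R_c$ avoids, so its $Q-1$ nonzero scalar multiples are disjoint. The set $R_c$ is invariant under nonzero scalars by Lemma 7. Thus $KN\ge(Q-1)N/K^C$, which gives $Q-1\le K^{C+1}\le(2^CC_1)^2$. This is again a contradiction. ∎

It remains to control the coordinates inside $E$. The next lemma is proved in Appendix B.

**Lemma 12.** *In the YES case, every unit $f\in\mathcal L\cap u^\perp$ has $\|f_E\|^2\le2/Q$.*

**Proof of Theorem 5.** Take $\beta=\delta^3/4$, and take $m$ and $Q\ge1/\beta$ as in Lemma 11. Let $f\in\mathcal L$ be a unit vector, orthogonal to $u$ in the YES case. For $|S|\le J/\delta$, the two lemmas give
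$$\|f_S\|^2\le\beta+2/Q+\beta/\delta\le\delta^2.\qquad∎$$

## 4 Encoding Permutations: Proof of Proposition 6

A *permutation instance* consists of subspaces $\mathcal A,\mathcal K\subseteq\mathbb F_3^\ell$ and a partition of $[\ell]$ into blocks. A *solution* is a permutation $\pi$ that preserves every block and satisfies $\pi\mathcal A\subseteq\mathcal K$, where $(\pi x)_i=x_{\pi(i)}$. Appendix A proves the following.

**Lemma 13.** *Under rETH, instances with exactly one solution cannot be distinguished from instances with none in time $2^{o(\ell\log^{1/4}\ell)}$.*

To turn permutations into subspaces, we use two forms on pairs $(x,y)\in\mathbb F^\ell\times\mathbb F^\ell$:
$$B=\sum_i(x_ix_i'-y_iy_i'),\qquad T=\sum_i(x_ix_i'x_i''-y_iy_i'y_i'').$$
Both vanish on $H_\pi=\{(x,\pi x):x\in\mathbb F^\ell\}$. Since $B$ is nondegenerate, it vanishes on no subspace of dimension above $\ell$.

**Lemma 14.** *Suppose $B$ and $T$ vanish on a subspace $H$ of dimension $\ell-e$. Then the projection $H^y$ of $H$ onto the second factor has codimension at most $10e$. If $e=0$, then $H=H_\pi$ for some $\pi$.*

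The proof uses Kneser's theorem for codes [MZ15, Lemma 2.10 and Theorem 3.3]. Let $Z\subseteq\mathbb F^S$ have full support, and let $Z^2$ be the span of coordinatewise products of two of its elements. Then $S$ has a partition into parts $S_j$ such that $Z^2=\bigoplus_jZ_j^2$ and $\dim Z_j^2\ge2\dim Z_j-1$. Here $Z_j$ is the restriction of $Z$ to $S_j$.

**Proof of Lemma 14.** Let $c$ be the codimension of $H^y$. Let $Z=\{y:(0,y)\in H\}$ have dimension $z$ and support $S$. The projection of $H$ onto the first factor has codimension $e+z$, and $\{x:(x,0)\in H\}$ is orthogonal to it. Hence $c\le2e+z$.

After extending the field, choose $w\in Z$ with support $S$. Since $T$ vanishes, multiplication by $w$ maps $H^y$ into $(H^y)^\perp$. The image has dimension at least $|S|-c$, so $c\ge|S|/2$.

Next we show that $|S|\ge\frac52z$. The space $Z^2$ is orthogonal to $Z$ and to the all-ones vector. So each $Z_j^2$ is orthogonal to $Z_j$, which gives $|S_j|\ge3\dim Z_j-1$. This is at least $\frac52\dim Z_j$ when $\dim Z_j\ge2$.

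The only remaining case is $\dim Z_j=1$ and $|S_j|=2$. A generator $(p,q)$ would have nonzero entries with $p^2+q^2=p^3+q^3=0$. Then $p=q$ and $2p^2=0$, which is impossible. Summing over $j$ proves the claim.

Thus $\frac54z\le c\le2e+z$, so $z\le8e$ and $c\le10e$.

If $e=0$, then $z=c=0$, so $H$ is the graph of an invertible linear map. Also, $H$ equals its $B$-orthogonal complement. The vanishing of $T$ then says that $H$ is closed under coordinatewise products. The map is therefore an algebra automorphism of $\mathbb F^\ell$, that is, a permutation. ∎

**Proof of Proposition 6.** Given a permutation instance, let $V_0$ consist of the $(x,y)$ for which $x$ and $y$ have the same sum over every block. Then $H_\pi\subseteq V_0$ exactly when $\pi$ preserves the blocks. Put
$$V=V_0^{\oplus11}\oplus(\mathcal A\times\mathcal K),\qquad\kappa=11\ell+\dim\mathcal A,$$
so that $n=\dim V=\Theta(\ell)$. We impose 88 forms:

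- $T$ on each copy of $V_0$;
- $B$ between every two copies of $V_0$, including each copy and itself;
- $B$ between each copy of $V_0$ and the last summand.

Each solution $\pi$ gives an isotropic subspace $H_\pi^{\oplus11}\oplus\{(x,\pi x):x\in\mathcal A\}$ of dimension $\kappa$.

Conversely, let an isotropic subspace have projections $H_1,\dots,H_{11},H_*$. Say $H_1$ has the largest dimension among the first eleven, namely $\ell-e$. Every $(0,y)\in H_*$ has $y\perp H_1^y$, so $\dim H_*\le\dim\mathcal A+10e$ by Lemma 14. The total dimension is at most
$$11(\ell-e)+\dim\mathcal A+10e=\kappa-e.$$

If the dimension is $\kappa$, then $e=0$ and the subspace is the direct sum of its projections. Lemma 14 gives $H_1=H_\pi$. All other projections are $B$-orthogonal to $H_\pi$, so they lie in $H_\pi$. Counting dimensions shows that $H_2=\dots=H_{11}=H_\pi$ and that $H_*=\{(x,\pi x):x\in\mathcal A\}$. Thus $\pi$ is a solution.

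Instances with one solution therefore give YES systems, and instances with none give NO systems. Lemma 13 completes the proof. ∎

## 5 Applications

We use a simple observation: if $\|\hat\mu-\mu\|\le c\|\mu\|$ with $\mu\ne0$ and $c<1$, then the angle between $\hat\mu$ and $\mu$ has cosine at least $\sqrt{1-c^2}$. We may also decrease $\eta$, since this only strengthens the corollaries.

**Proof of Corollary 3.** The distribution
$$A=\alpha\,N\big((1-\alpha)/\sqrt\alpha,\ 1\big)+(1-\alpha)\,N(-\sqrt\alpha,\ 0)$$
has mean $0$ and variance $1$. Its first component gives $G_1=N(\mu,I)$, where $\mu$ lies in the range of $U$ and has norm $(1-\alpha)/\sqrt\alpha$. Normalizing the nonzero points of a successful list contradicts Theorem 2. ∎

**Proof of Corollary 4.** Let $m_1,\dots,m_k\in\mathbb R^{k-1}$ be the vertices of a centered regular simplex of side $\sqrt k$. Each has norm $b=\sqrt{(k-1)/2}\ge\sqrt k/2$. The mixture $A=\frac1k\sum_jN(m_j,\frac12I)$ has mean $0$ and covariance $I$. Theorem 2 gives the first claim, with $\mu_j=Um_j$ and $\Sigma=I-\frac12UU^\top$.

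For the second claim, let $\hat\jmath$ be a classifier of accuracy $2/3$, and let $j$ be the true component. Put $e_i=\mu_i/b$ and $v_i=\mathbb E[X\mathbf 1[\hat\jmath=i]]$. For $\eta\le0.01$ and large $k$,
$$\sum_i\langle v_i,e_i\rangle\ \ge\ \frac b3-\mathbb E\max_i|\langle X-\mu_j,e_i\rangle|\ \ge\ \frac b3-\sqrt{2\log(2k)}-\eta\sqrt k\ \ge\ \frac{\sqrt k}{10}.$$
So some $v_i$ has $\|U^\top v_i\|\ge1/(10\sqrt k)$, while $\|v_i\|\le1+\eta$. All the $v_i$ can be estimated to within $1/(100\sqrt k)$ from $O_k(d)$ samples. Repeating the procedure twice and listing the normalized estimates contradicts Theorem 2. ∎

## Appendix A: Proof of Lemma 13

By isolation [CIKP08] and sparsification [IPZ01], rETH fails if the following is possible for every fixed $\Delta$: decide, in time $2^{o(\nu)}$, 3-CNF formulas on $\nu$ variables that have at most one satisfying assignment and at most $\Delta$ occurrences of each variable. Fix such a formula.

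**Grouping.** Let $s=\lceil\log^{1/4}\nu\rceil$. Split the variables into groups of $s$, and do the same with the clauses. The $\ell=\Theta(\nu/s)$ groups are our *positions*.

Greedily color the variable groups with $3\Delta s^2+1$ colors, so that groups meeting a common clause group get different colors. The *slot* of a variable is the color of its group together with its index in the group. There are $w=O(s^3)=o(\log\nu)$ slots.

Give each position a *list* of vectors in $\{0,1\}^w$. For a variable group, list the vectors supported on its slots. For a clause group, list the vectors that satisfy its clauses when each variable is read from its slot.

Satisfying assignments correspond bijectively to choices of $z_i$ from the lists such that
$$z_g=\sum_{i\text{ meets }g}z_i\quad\text{over }\mathbb F_3\text{, for every clause group }g.$$
Let $\mathcal K\subseteq\mathbb F_3^\ell$ be the solution space of these equations in scalar unknowns.

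Suppose we split the positions into blocks, each with a common list, and place distinct vectors $a_i$ from that list on the positions of each block. Let $\mathcal A$ be the row space of the matrix with columns $a_i$. Distinct solutions $\pi$ give distinct satisfying assignments, through $z_i=a_{\pi(i)}$. So the instance has at most one solution, and none if the formula is unsatisfiable. It has one if, in every block, the true vectors $z_i$ are a rearrangement of the $a_i$.

**Guessing the blocks.** Suppose the formula is satisfiable. The *symbol* of a position is its list together with its true vector. There are $\nu^{o(1)}$ possible symbols. A symbol occurring $t\ge1$ times has *level* $\lfloor\log_2t\rfloor$. Guess the multiplicity of every symbol and the level of every position. There are $2^{O(\ell\log\log\ell)}$ possibilities.

Throw each position of level $\lambda$ into one of $2^\lambda$ bins at random. A *cell* is a symbol together with a bin at its level, and there are at most $\ell$ cells. Number the positions in each cell $1,2,\dots$, and call these numbers their *ranks*.

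Each rank has expectation at most $3$, so the ranks sum to at most $6\ell$ with probability at least $1/2$. Guess the ranks and the cell sizes, from at most $2^{6\ell}\cdot4^\ell$ possibilities.

Let a block consist of the positions with a given list, level, bin and rank. Place on it the vectors of those symbols, with that list and level, whose cell in that bin has size at least that rank. Abandon the trial if the counts do not match.

Every completed trial has the form described above. When all guesses are correct, it has a solution. This happens with probability $2^{-O(\ell\log\log\ell)}=2^{-o(\nu)}$. Running the supposed algorithm, with amplified success probability, on $2^{o(\nu)}$ trials therefore decides the formula in time $2^{o(\nu)}$. ∎

## Appendix B: Proof of Lemma 12

For a matrix $L\in\mathbb F^{m\times(m+1)}$, let $U_L$ be the unitary operator on transforms induced by $M(x,y)\mapsto M(x+Ly,y)$. The average $\Pi_1$ of the $U_L$ is an orthogonal projector fixing $f$.

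Except with probability at most $1/Q$, the matrix $L$ has full rank, and its kernel is a uniformly random line $\mathbb F\lambda$. Take $(x,\xi),(x',\xi')\in E$. The solutions of $Ly=x'-x$ are $y^0+(\lambda_jz)_j$ for $z\in V$, where $y^0\in H^{m+1}$. So the corresponding entry of $U_L$ is
$$N^{-m}\,\mathbf 1\Big[\sum_j\lambda_j(\xi_j-\xi_j')=0\Big].$$
Thus $\mathbf 1_EU_L\mathbf 1_E$ is the conditional expectation given $\sum_j\lambda_j\xi_j$, under the uniform distribution on $E$.

These sums are pairwise independent for distinct lines. Since $f_E$ has mean zero on $E$, its conditional expectations are mutually orthogonal. There are at least $Q$ lines, so
$$\|\Pi_1f_E\|^2=\langle f_E,\Pi_1f_E\rangle\le(2/Q)\|f_E\|^2.$$
Finally, $\|f_E\|^2=\langle f,\Pi_1f_E\rangle\le\sqrt{2/Q}\,\|f_E\|$. ∎
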